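# The Price of Delay Mismatch for Dynamical State Feedback: Sharp $\mathscr L^2$ Gain Asymptotics for Single-Input Systems with a Matched Disturbance

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how close a linear dynamical state feedback (LDSF) can come to the optimal $\mathscr L^2$ gain of an input delay system if it must tolerate a constant delay mismatch of size $h$. The plant has one input and one matched disturbance, and satisfies two nondegeneracy assumptions. If the input is not penalized, the unavoidable loss is of order $h^{1/(\ell+1)}$ as $h\to0$, where $\ell$ is the relative degree. If the input is penalized and the gain is required throughout the mismatch interval, the loss is of order $h\ln(1/h)$. We compute the leading constants exactly. The lower bounds hold for all linear time-invariant controllers, so no choice of integral kernels can beat them, and LDSFs attain them asymptotically. For an unmatched disturbance, by contrast, a sufficiently small delay margin costs no nominal performance.**

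## I. Introduction

Predictor controllers stabilize the input delay system $\dot{\boldsymbol x}(t)=A\boldsymbol x(t)+Bu(t-r)+Dw(t)$ for every known $r>0$ when $(A,B)$ is stabilizable [2], but their numerical implementation may be unsafe without additional dynamics [3]. Feng, Zhang and Wei [1] include such dynamics in the design. They use semidefinite programming to optimize the linear dynamical state feedback (LDSF)

$$\dot u(t)=K_1\boldsymbol\chi(t)+K_2\boldsymbol\chi(t-r)+\int_{-r}^0K_3\big(\boldsymbol f(\tau)\otimes I\big)\boldsymbol\chi(t+\tau)\,\mathsf d\tau, \tag{1}$$

where $\boldsymbol\chi=(\boldsymbol x,u)$ and $\boldsymbol f$ is a list of functions whose span is closed under differentiation. Two features motivate (1). The list can be enlarged at will, which lowers the computed $\mathscr L^2$ gain in their example. Also, the closed-loop system (CLS) is retarded, so its stability survives small delay mismatches [1, Conclusion 1]. The second feature is qualitative. This note determines how far the first can be pushed while the second is kept at a prescribed level.

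Each side of this question has been studied. The optimal gain for a known delay is the norm of a Hankel or mixed Hankel–Toeplitz operator [4], [5]. Loops with too much high-frequency gain have no delay margin [6], and the margin of dead-time compensators deteriorates as crossover frequencies multiply [7]. The largest achievable delay margin, without a gain objective, is bounded from above in [8] and from below in [9], [10]. It is unknown in general because the forbidden region in the Nyquist plane varies with frequency [10]. To our knowledge, neither the order nor the constant of the optimal trade-off between gain and mismatch has been determined before.

We find both for single-input plants with $D=B$, under Assumptions 1–2 below. The reason the problem becomes solvable is that a small mismatch matters only at high frequencies. There $\mathsf e^{-\mathrm i\omega r}$ rotates much faster than the forbidden region moves, and the region acts only through its logarithmic capacity. Mapping a fixed forbidden region conformally onto a disk is the classical method for gain margins [11], and we apply it locally in frequency. Our matching construction borrows a device from approximate Riemann–Hilbert problems [12]: powers of a rapidly rotating factor absorb noncausal coefficients.

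Section II formulates the problem, Section III states the results, and Section IV evaluates them on two examples. The main proof is in the Appendix.

**Notation:** $\mathscr H^\infty$ is the space of bounded holomorphic functions on $\operatorname{Re}s>0$. Its subspace $\mathscr A$ consists of those that are continuous on the closed half-plane including $\infty$. Signals are real, and transfer functions satisfy $F(\bar s)=\overline{F(s)}$. A hat denotes the Laplace or Fourier transform, and $F\star w$ is the function with Fourier transform $F\hat w$. Functions on a half-line are extended by zero. $H^1$ is the Sobolev space, $\mathbb D$ is the open unit disk, $\operatorname{cap}$ is logarithmic capacity, and $|\mathcal J|$ is the length of an interval.

## II. Problem Formulation

Consider

$$\dot{\boldsymbol x}(t)=A\boldsymbol x(t)+Bu(t-r-\eta)+Dw(t),\qquad \boldsymbol z=\begin{bmatrix}C\boldsymbol x\\ \rho u\end{bmatrix}, \tag{2}$$

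with scalar $u$ and $w$, a weight $\rho\ge0$, and an unknown constant mismatch $|\eta|<r$. The state is measured, $B\ne0$, and $K$ is fixed so that $A+BK$ is Hurwitz. The controller itself is undisturbed, that is, $D_2=0$ in [1].

### A. Admissible Controllers

Put $a=\det(sI-A)$, $a_K=\det(sI-A-BK)$, $N=(sI-A-BK)^{-1}B$ and $M=a/a_K$, so that $(sI-A)N=BM$. A *linear time-invariant (LTI) controller* is a relation $Y\hat u=X\hat{\boldsymbol x}$ with a scalar $Y$ and a row $X$ over $\mathscr H^\infty$. It *stabilizes at $\eta$* if

$$\Delta_\eta=YM-\mathsf e^{-s(r+\eta)}XN$$

is invertible in $\mathscr H^\infty$. This class contains the predictors, the LDSFs, their quadrature implementations, and all proper rational controllers. For (1), the pair $(Y,X)$ is obtained by dividing the transformed equation by $s+1$. The characteristic function of the CLS is then $(s+1)a_K\Delta_\eta$, so the definition amounts to exponential stability.

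*Definition 1:* Fix compact intervals $0\in\mathcal J\subseteq\mathcal I\subseteq[-1,1]$ with $\mathcal I\ne\{0\}$. For $0<h<r$, a controller is *admissible* if it stabilizes at every $\eta\in h\mathcal I$. Its *cost* is the supremum over $\eta\in h\mathcal J$ of the $\mathscr L^2$ gain from $w$ to $\boldsymbol z$. The infimal costs of admissible LTI controllers and of admissible LDSFs, with arbitrary $\boldsymbol f$, are denoted by $\gamma_{\rm LTI}(h)\le\gamma_{\rm LDSF}(h)$.

Thus $\mathcal J=\{0\}$ asks for nominal performance with a delay margin, and $\mathcal J=\mathcal I$ asks for robust performance.

### B. Expression of the Closed-Loop System

*Assumption 1:* $D=B$, and $\|C\operatorname{adj}(\mathrm i\omega I-A)B\|^2+\rho^2|a(\mathrm i\omega)|^2>0$ for all real $\omega$.

Write this polynomial as $|b(\mathrm i\omega)|^2$, where $b$ is Hurwitz with positive leading coefficient. Define $g,\kappa,\ell,k,\varpi$ by

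$$g=\frac ba\sim\kappa s^{-\ell}\quad(s\to\infty),\qquad k=\ell+1,\qquad \varpi(\omega)=\rho^2-\frac{\rho^4}{|g(\mathrm i\omega)|^2}.$$

If $\rho=0$, then $\ell\ge1$ is the relative degree and $\kappa=\|CA^{\ell-1}B\|$. If $\rho>0$, then $\ell=0$ and $\kappa=\rho$. In both cases $0\le\varpi=O(\omega^{-2})$.

For a controller that stabilizes at $0$, put

$$\Theta=-\frac{\mathsf e^{-sr}XN}{\Delta_0},\qquad \delta_\eta=\frac{\Delta_\eta}{\Delta_0}=1-(1-\mathsf e^{-s\eta})\Theta,\qquad Z=g(1-\Theta)-\frac{\rho^2}{g(-s)}. \tag{3}$$

The transfer functions from $w$ to $\boldsymbol x$ and $u$ are $(sI-A)^{-1}B(1-\Theta)/\delta_\eta$ and $-\mathsf e^{sr}\Theta/\delta_\eta$. Hence the norm $\Gamma_\eta(\omega)$ of the frequency response from $w$ to $\boldsymbol z$ satisfies

$$\Gamma_\eta^2=\frac{(|g|^2-\rho^2)|1-\Theta|^2+\rho^2|\Theta|^2}{|\delta_\eta|^2}=\frac{|Z|^2+\varpi}{|\delta_\eta|^2}. \tag{4}$$

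We next separate the part of $Z$ that no controller can change. Let $\psi$ be the impulse response of $1/a$, multiplied by a smooth cutoff that equals $1$ on $[0,r]$ and $0$ beyond $r+1$. Then $\Theta_0=1-a\hat\psi$ is the transform of a smooth function supported in $[r,r+1]$. So $\mathsf e^{sr}\Theta_0$ decays faster than any power of $|s|$ in $\operatorname{Re}s\ge0$. Put $Z_0=b\hat\psi-\rho^2/g(-s)$. It is continuous on the imaginary axis, and

$$Z_0(\mathrm i\omega)=O(|\omega|^{-1})\ \text{ if }\rho=0,\qquad Z_0(\mathrm i\omega)=O(\omega^{-2})\ \text{ if }\rho>0. \tag{5}$$

Both $g(1-\Theta)=bY/(a_K\Delta_0)$ and $b\hat\psi$ belong to $\mathscr H^\infty$. Their difference $g(\Theta_0-\Theta)$ is $O(\mathsf e^{-r\operatorname{Re}s})$ for large $\operatorname{Re}s$. Therefore

$$Z=Z_0+\mathsf e^{-sr}R,\qquad \Theta=\Theta_0-\mathsf e^{-sr}R/g,\qquad R\in\mathscr H^\infty. \tag{6}$$

### C. Constants of the Nominal Problem

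For $w\in\mathscr L^2(0,\infty)$, let $\mathsf H_Fw$ be the restriction of $F\star w$ to $(-\infty,r)$, and let $\Pi w$ be the restriction of $\varpi\star w$ to $(0,\infty)$. Define

$$\mathsf H=\mathsf H_{Z_0},\qquad \mathsf L=\mathsf H^*\mathsf H+\Pi,\qquad \gamma_0=\|\mathsf L\|^{1/2}.$$

The operator $\mathsf H$ does not depend on the cutoff. It is Hilbert–Schmidt, since the kernel of $Z_0$ is bounded and decays exponentially. For $\rho=0$ it reduces to convolution on $[0,r]$ with the impulse response of $g$.

By (4) and (6), a controller with gain at most $\gamma$ at $\eta=0$ satisfies

$$\langle\mathsf Lw,w\rangle+\int_r^\infty|Z\star w|^2\,\mathsf dt=\frac1{2\pi}\int_{\mathbb R}\Gamma_0^2|\hat w|^2\,\mathsf d\omega\le\gamma^2\|w\|^2. \tag{7}$$

Thus $\gamma\ge\gamma_0$. In fact $\gamma_0$ is the classical optimal gain for a known delay [4], [5], as Theorem 1 will also show.

*Assumption 2:* $\gamma_0^2>\sup\varpi$.

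This holds automatically if $\rho=0$. It also holds if $A$ has an eigenvalue with positive real part (see Appendix A).

*Lemma 1:* Under Assumptions 1–2, $\gamma_0^2$ is an isolated eigenvalue of $\mathsf L$ of finite multiplicity. For each of its eigenfunctions $w$, we have $w\in H^1(0,\infty)$, $\xi:=Z_0\star w\in H^1(\mathbb R)$, and $\xi(r)^2=\gamma_0^2w(0)^2$. Moreover,

$$\mu:=\max\{w(0)^2:\ \mathsf Lw=\gamma_0^2w,\ \|w\|=1\}>0.$$

*Proof:* The first claim holds because $\mathsf H$ is compact and $\|\Pi\|=\sup\varpi<\gamma_0^2$. By the decay of $Z_0$ and $\varpi$, both $\xi$ and $\widetilde w=\overline{Z_0}\star\mathsf Hw+\varpi\star w$ lie in $H^1(\mathbb R)$. Also $\widetilde w=\gamma_0^2w$ for $t>0$.

The distributional derivative of $w$ on $\mathbb R$ is $w'$ plus a point mass $w(0)$ at the origin. Its pairing with $\widetilde w$ is therefore $\gamma_0^2w(0)^2/2$. By the definition of $\widetilde w$, this pairing also equals $\int_{-\infty}^r\xi\xi'=\xi(r)^2/2$, since $\omega\varpi|\hat w|^2$ is odd. This proves the identity.

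If $w(0)=0$, then $\xi(r)=0$, so differentiating $\widetilde w$ produces no boundary terms and gives $\mathsf Lw'=\gamma_0^2w'$. If $\mu$ were zero, the eigenspace would be invariant under differentiation. Each member would solve a linear differential equation with zero initial data and hence vanish, a contradiction. ■

## III. The Optimal Trade-Off

We first show that the form (1), with memory $r$ and no state other than $u$, is not restrictive.

*Lemma 2:* Let $D$ be arbitrary. Suppose that $Y,X$ have entries in $\mathscr A$, with $Y(\infty)=1$ and $X(\infty)=0$, and stabilize at every $\eta\in h\mathcal I$. Then there are admissible LDSFs whose transfer functions from $w$ to $(\boldsymbol x,u)$ approximate those of $(Y,X)$ arbitrarily well in $\mathscr H^\infty$, uniformly in $\eta\in h\mathcal I$.

*Proof:* The closed-loop matrix

$$\begin{bmatrix}(sI-A)/(s+1)&-B\mathsf e^{-s(r+\eta)}/(s+1)\\-X&Y\end{bmatrix}$$

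is invertible over $\mathscr A$ and is norm-continuous in $\eta$. Stable rational functions are dense in $\mathscr A$. We may therefore assume $(Y,X)=(\mathsf y,\mathsf x)/\mathsf c$, where $\mathsf y,\mathsf c$ are monic polynomials of degree $m\ge2$, $\mathsf c$ is Hurwitz, and $\deg\mathsf x<m$.

Let $\phi_0(t)=t^{m-2}(1-t/r)^m/(m-2)!$ on $[0,r]$. Integration by parts gives $s^m\hat\phi_0=s+O(1)$ in $\operatorname{Re}s\ge0$. Hence, for large $\alpha$, the transform of $\phi=\mathsf e^{-\alpha t}\phi_0$ has no zero in $\operatorname{Re}s\ge0$.

Each of $s^m\hat\phi-s$ and $s^j\hat\phi$, $j<m$, is a constant plus the transform of $\mathsf e^{-\alpha t}$ times a polynomial on $[0,r]$. So $\hat\phi\,\mathsf y\,\hat u=\hat\phi\,\mathsf x\,\hat{\boldsymbol x}$ is an LDSF with $\boldsymbol f=(\tau^j\mathsf e^{\alpha\tau})_{j=0}^{2m-2}$. Its pair differs from $(Y,X)$ by the factor $\mathsf c\hat\phi/(s+1)$, which is invertible in $\mathscr A$. ■

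Any further kernels required by [1, Assumption 1] can be appended with zero gains.

The mismatch takes effect at frequencies of the order of

$$\Omega=\Big(\frac{\kappa}{\gamma_0h}\Big)^{1/k}.$$

For $s=\mathrm i\Omega y$ and $\eta=hv$, the function $\widetilde q=\gamma_0(1-\mathsf e^{-s\eta})/g(s)$ converges as $h\to0$ to

$$q(y,v)=\begin{cases}v(\mathrm iy)^k,&\rho=0,\\[2pt] (\gamma_0/\rho)\big(1-\mathsf e^{-\mathrm i\rho yv/\gamma_0}\big),&\rho>0.\end{cases}$$

In both cases $|q|\le|y|^k$. Define

$$\mathcal E(y)=q(y,\mathcal I)\cup\big(\overline{\mathbb D}+q(y,\mathcal J)\big),\qquad c(y)=\operatorname{cap}\mathcal E(y),\qquad \Lambda=\frac1\pi\int_{\mathbb R}\frac{\ln c(y)}{y^2}\,\mathsf dy. \tag{8}$$

Our main result follows. It is proved in Appendices B and C.

*Theorem 1:* Let Assumptions 1–2 hold, and let $\gamma(h)$ denote either $\gamma_{\rm LTI}(h)$ or $\gamma_{\rm LDSF}(h)$. As $h\to0$, the following hold.

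(i) If $\rho=0$ or $\mathcal J=\{0\}$, then $0\le\Lambda\le k$ and

$$\frac{\gamma(h)}{\gamma_0}=1+\Big(\frac{\mu\Lambda}2+o(1)\Big)\Big(\frac{\gamma_0h}{\kappa}\Big)^{1/(\ell+1)}. \tag{9}$$

Here $\Lambda>0$ if and only if $\gamma_0>\rho/2$, and in particular whenever $\rho=0$.

(ii) If $\rho>0$ and $\mathcal J\ne\{0\}$, then

$$\frac{\gamma(h)}{\gamma_0}=1+\Big(\frac{\mu\gamma_0|\mathcal J|}{\pi^2\rho}+o(1)\Big)\,h\ln\frac1h. \tag{10}$$

*Remark 1:* Since $\gamma(h)$ is nondecreasing, (9) can be inverted when $\Lambda>0$. The supremal mismatch compatible with cost $(1+\varepsilon)\gamma_0$ is

$$h^*(\varepsilon)\sim\frac\kappa{\gamma_0}\Big(\frac{2\varepsilon}{\mu\Lambda}\Big)^{\ell+1}\qquad(\varepsilon\to0). \tag{11}$$

For these plants, (11) limits every controller produced by [1, Theorem 1 and Algorithm 1], whatever the kernels and the number of iterations.

*Remark 2:* Let $\rho=0$ and $\mathcal J=\{0\}$. For $t\ge1$, the map $\zeta+1/\zeta$ shows that $\overline{\mathbb D}\cup[0,t]$ and $\overline{\mathbb D}\cup[-t,t]$ have capacities $(1+t)^2/(4t)$ and $(t+1/t)/2$. Integration by parts in (8) gives

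$$\Lambda=\frac{2k}\pi\int_0^1\frac{1-x^{k}}{1+x^{k}}\,\mathsf dx\ \text{ for }\mathcal I=[0,1],\qquad \Lambda=\frac{2k}\pi\int_0^1\frac{1-x^{2k}}{1+x^{2k}}\,\mathsf dx\ \text{ for }\mathcal I=[-1,1]. \tag{12}$$

### A. Unmatched Disturbances

The matching condition cannot be dropped. If $B$ and $D$ are linearly independent, then $w$ can be reconstructed without knowing the delay, and the classical separation of feedforward from feedback applies.

*Proposition 1:* Let $B$ and $D$ be linearly independent and let $\mathcal J=\{0\}$. Whenever an admissible LDSF exists, and hence for all small $h$, $\gamma_{\rm LDSF}(h)$ equals the infimal gain of LDSFs for the exactly known delay.

*Proof:* Let $(Y_0,X_0)$ be an admissible LDSF. Let $\Xi$ and $U$ be the nominal transfer functions from $w$ to $\boldsymbol x$ and $u$ under any LDSF that stabilizes at $0$. Choose a row $L$ with $LB=0$ and $LD=1$, and put

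$$X=X_0+(Y_0U-X_0\Xi)\,L(sI-A).$$

Since $X_0,\Xi=O(|s|^{-1})$ and $U=O(|s|^{-2})$, the row $X$ has entries in $\mathscr A$ and vanishes at $\infty$. As $L(sI-A)N=LBM=0$, the controller $(Y_0,X)$ has the same $\Delta_\eta$ as $(Y_0,X_0)$. As $L(sI-A)\Xi=1$, its nominal transfer functions are $\Xi$ and $U$. Now apply Lemma 2. ■

## IV. Examples

Consider first $\dot x=u(t-r-\eta)+w$ with $C=1$ and $\rho=0$. Here $\mathsf H$ is integration on $[0,r]$, whose top singular function is $\sqrt{2/r}\cos(\pi t/2r)$. Thus $\gamma_0=2r/\pi$, $\mu=2/r$, $\kappa=1$ and $k=2$. For $\mathcal I=[0,1]$ and $\mathcal J=\{0\}$, (12) gives $\Lambda=2-4/\pi$, so

$$\frac{\gamma(h)}{\gamma_0}-1\sim\Big(2-\frac4\pi\Big)\sqrt{\frac{2h}{\pi r}},\qquad h^*(\varepsilon)\sim\frac{\pi^3}{8(\pi-2)^2}\,r\varepsilon^2\approx2.97\,r\varepsilon^2.$$

Asymptotically, each further digit of optimality reduces the delay margin a hundredfold.

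The usual small-gain test $\sup_{\eta\in h\mathcal I}\|(1-\mathsf e^{-s\eta})\Theta\|_\infty<1$ of [9] cannot reach this constant. It forces $y^2|T|\le1$ in Step 2 of Appendix B. That proof then applies with $c(y)=\max(1,y^2)$, which gives $\Lambda=4/\pi$. The certified margin is therefore at most $(\pi^3/32+o(1))r\varepsilon^2\approx0.97\,r\varepsilon^2$, less than a third of the optimum.

Next consider $\dot x=\beta x+u(t-r-\eta)+w$ with $\beta>0$, $C=0$ and $\rho=1$. Then $g=(s+\beta)/(s-\beta)$ and $\varpi=0$, and $\mathsf H$ has the rank-one kernel $2\beta\mathsf e^{\beta(t-\tau)}$. Hence $\gamma_0=\mathsf e^{\beta r}$ and $\mu=2\beta$. For $\mathcal I=\mathcal J=[-1,1]$,

$$\gamma(h)=\mathsf e^{\beta r}+\Big(\frac{4\beta}{\pi^2}\mathsf e^{2\beta r}+o(1)\Big)h\ln\frac1h .$$

If the delay were known to equal its largest value $r+h$, the optimum would be $\mathsf e^{\beta(r+h)}$, a loss of only $O(h)$.

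## V. Conclusion and Future Studies

Under Assumptions 1–2, we have found the leading cost of tolerating a constant delay mismatch. LDSFs with suitable kernels are asymptotically optimal among all LTI controllers for this trade-off. The upper bounds concern the true gain of LDSFs whose kernels depend on $h$. We do not claim that the algorithm of [1] finds these controllers. When $\Lambda=0$, we have shown only that the loss is $o(h)$. Plants with several inputs or disturbances remain to be studied.

## Appendix

### A. Results from Function Theory

*Nehari's theorem* [13, Ch. IV]. Let $F$ be continuous on the imaginary axis and vanish at infinity. If $\|\mathsf H_F\|<1$, then $|F+\mathsf e^{-sr}R|\le1$ on the axis for some $R\in\mathscr A$.

Dividing $F$ by a rational spectral factor of $\gamma^2-\varpi$ that is invertible in $\mathscr A$ gives

$$\gamma^2>\|\mathsf H_F^*\mathsf H_F+\Pi\|\ \Longrightarrow\ \exists R\in\mathscr A:\ |F+\mathsf e^{-sr}R|^2+\varpi\le\gamma^2. \tag{13}$$

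This justifies the comment after Assumption 2. Suppose $\rho>0$ and $a(s_0)=0$ with $\operatorname{Re}s_0>0$. For any $\gamma>\gamma_0$, (13), (6) and (4) yield a $\Theta$ with $\rho\|\mathsf e^{sr}\Theta\|_\infty\le\gamma$ and $\Theta(s_0)=1$. Hence $\gamma_0\ge\rho\,\mathsf e^{r\operatorname{Re}s_0}>\rho\ge\sqrt{\sup\varpi}$.

*Conformal maps* [14]. Let $\mathcal D(y)$ be the component containing $0$ of the set of $\zeta$ such that

$$1+q(y,v)\zeta\ne0\quad(v\in\mathcal I),\qquad |\zeta|<|1+q(y,v)\zeta|\quad(v\in\mathcal J). \tag{14}$$

The map $-1/\zeta$ takes $\mathcal D(y)$ onto the outer complementary component of the continuum $\mathcal E(y)$. So $\mathcal D(y)\subseteq\mathbb D$ is simply connected, and its Riemann map $\varphi_y:\mathbb D\to\mathcal D(y)$ can be normalized by $\varphi_y(0)=0$ and $\varphi_y'(0)=1/c(y)$. Koebe's growth theorem states that

$$|\varphi_y(\zeta)|\le\frac{|\zeta|}{c(y)(1-|\zeta|)^2}. \tag{15}$$

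The set $\mathcal E(y)$ is Hausdorff-continuous in $y$. By Carathéodory's kernel theorem, $\varphi_y$ is continuous in $y$, locally uniformly on $\mathbb D$, and so is $c(y)$.

In case (i), $\mathcal E(y)$ lies in the closed disk of radius $(1+y^2)^{k/2}$. Hence

$$(1+y^2)^{-k/2}\,\mathbb D\subseteq\mathcal D(y),\qquad 1\le c(y)\le(1+y^2)^{k/2}. \tag{16}$$

Since $\int_{\mathbb R}y^{-2}\ln(1+y^2)\,\mathsf dy=2\pi$, we get $0\le\Lambda\le k$. By the Schwarz lemma, $\Lambda>0$ exactly when $\mathcal E(y)\ne\overline{\mathbb D}$ for some $y$. This is always so for $\rho=0$. For $\rho>0$ it means $\sup|q|=2\gamma_0/\rho>1$.

### B. Proof of Theorem 1: Lower Bounds

Take a sequence $h\to0$ and admissible LTI controllers with costs $\gamma=\gamma_h$. We may assume $\gamma\to\gamma_0$. The functions $R=R_h$ in (6) are then uniformly bounded. Let $w$ be a unit eigenfunction with $w(0)^2=\mu$, and let $\xi=Z_0\star w$. Steps 1–3 treat case (i), and Step 4 treats case (ii).

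*Step 1: near-optimality forces $R$ to be large on the real axis.* Let $\alpha=\alpha_h\to\infty$, $e(t)=\mathsf e^{-\alpha t}$ for $t>0$, and $w_\alpha=w-w(0)e$. Then $\|w_\alpha\|\to1$, $\alpha\hat w_\alpha(\alpha)\to w(0)/2$, and $Z_0\star e\to0$ uniformly. By (6),

$$\alpha\int_r^\infty(Z\star w_\alpha)(t)\,e(t-r)\,\mathsf dt=\xi(r)+\tfrac12R(\alpha)w(0)+o(1).$$

As $\|e\|^2=1/(2\alpha)$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\alpha\int_r^\infty|Z\star w_\alpha|^2\,\mathsf dt\ge2\mu\big(\gamma_0-\tfrac12|R(\alpha)|\big)^2-o(1).$$

Furthermore, $\langle(\gamma_0^2-\mathsf L)w_\alpha,w_\alpha\rangle=\mu\langle(\gamma_0^2-\mathsf L)e,e\rangle\le\mu\gamma_0^2/(2\alpha)$. Insert both estimates into (7) and use $2(\gamma_0-x/2)^2-\gamma_0^2/2\ge\gamma_0(\gamma_0-x)$. This yields

$$\alpha(\gamma^2-\gamma_0^2)\ge\mu\gamma_0\big(\gamma_0-|R(\alpha)|\big)-o(1). \tag{17}$$

*Step 2: robustness forces $R$ to be small at high frequencies.* Fix $y\ne0$. The translates of $\mathsf e^{-sr}R/\gamma_0$ under $s\mapsto s+\mathrm i\Omega y$ form a normal family on $\operatorname{Re}s>0$. Let $T$ be any subsequential limit. Then $T=O(\mathsf e^{-r\operatorname{Re}s})$. By (3) and (6),

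$$\delta_\eta=1-(1-\mathsf e^{-s\eta})\Theta_0+\widetilde q\,\mathsf e^{-sr}R/\gamma_0, \tag{18}$$

so the translates of $\delta_{hv}$ converge to $1+q(y,v)T$. This limit is not identically zero. For $v\in\mathcal I$ it has no zeros, by Hurwitz's theorem.

For $v\in\mathcal J$, consider $g(1-\Theta)/\delta_{hv}$ if $\rho=0$, and $-\rho\Theta/\delta_{hv}$ if $\rho>0$. This function is in $\mathscr H^\infty$ with norm at most $\gamma$, by (4). Its translates converge to $\gamma_0T/(1+qT)$. Hence $|T/(1+qT)|\le1$, and the inequality is strict by the maximum principle. Thus $T$ satisfies (14). Since $T\to0$ as $\operatorname{Re}s\to\infty$, it takes its values in $\mathcal D(y)$.

The function $\varphi_y^{-1}\circ T$ is bounded by $1$ and is $O(\mathsf e^{-r\operatorname{Re}s})$. By the Phragmén–Lindelöf principle, its modulus is at most $\mathsf e^{-r\operatorname{Re}s}$. Now (15) gives, for every $\beta>0$,

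$$\limsup_{h\to0}|R(\beta+\mathrm i\Omega y)|\le\frac{\gamma_0}{c(y)(1-\mathsf e^{-\beta r})^2}. \tag{19}$$

*Step 3: comparison.* Fix $\sigma>0$ and take $\alpha=\beta+\sigma\Omega$. The Poisson inequality on $\operatorname{Re}s>\beta$ reads

$$\ln|R(\alpha)|\le\frac\sigma\pi\int_{\mathbb R}\frac{\ln|R(\beta+\mathrm i\Omega y)|}{\sigma^2+y^2}\,\mathsf dy.$$

The numerators are uniformly bounded above, so Fatou's lemma applies. With (17) and (19) we obtain

$$\liminf_{h\to0}\Omega\Big(\frac{\gamma^2}{\gamma_0^2}-1\Big)\ge\frac\mu\sigma\left[1-\frac1{(1-\mathsf e^{-\beta r})^2}\exp\Big(-\frac\sigma\pi\int_{\mathbb R}\frac{\ln c(y)}{\sigma^2+y^2}\,\mathsf dy\Big)\right].$$

Let $\beta\to\infty$ and then $\sigma\to0$. The right side tends to $\mu\Lambda$, which is the lower bound in (9).

*Step 4: the logarithmic case.* Put $\mathfrak h(x)=\max_{v\in\mathcal J}vx$. The mean of $\mathfrak h(\sin\theta)$ over a period is $|\mathcal J|/\pi$. Write $\xi_-=\mathsf Hw$. The equality in (7) gives

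$$\gamma^2-\gamma_0^2=\frac1\pi\int_0^\infty\Big[(\gamma^2-\Gamma_0^2)|\hat w|^2+|Z\hat w-\hat\xi_-|^2\Big]\mathsf d\omega, \tag{20}$$

and both terms are nonnegative.

By Lemma 1, $\mathrm i\omega\hat w-w(0)$ and $\mathrm i\omega\hat\xi_-+\xi(r)\mathsf e^{-\mathrm i\omega r}$ are square integrable. Fix a small $\epsilon>0$. There are a sign $\varsigma$ and a set $\mathcal N$ of finite measure, both independent of $h$, such that outside $\mathcal N$

$$\omega^2|\hat w|^2\ge(1-\epsilon)\mu,\qquad\big|\hat\xi_-/\hat w+\varsigma\gamma_0\mathsf e^{-\mathrm i\omega r}\big|\le\epsilon,\qquad|\Theta+Z/\rho|\le\epsilon.$$

The last inequality follows from the boundedness of $Z$ and from the identity

$$\Theta=1-\rho^2/|g|^2-Z/g\qquad(s=\mathrm i\omega). \tag{21}$$

We claim that for almost every $\omega\in[1,\epsilon^3\Omega]\setminus\mathcal N$, with $y=\omega/\Omega$, the integrand in (20) is at least

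$$2\gamma_0^2\,y\,\big(\mathfrak h(\varsigma\sin\omega r)-O(\epsilon)\big)_+|\hat w|^2. \tag{22}$$

If $|Z-\hat\xi_-/\hat w|\ge\epsilon$, the second term suffices, since $y\le\epsilon^3$. Otherwise $\Theta=\varsigma(\gamma_0/\rho)\mathsf e^{-\mathrm i\omega r}+O(\epsilon)$. As $\omega h=\rho y/\gamma_0$, we then have

$$|\delta_{hv}|^2=1-2y\big(\varsigma v\sin\omega r+O(\epsilon)\big).$$

The inequality $\Gamma_0\le\gamma|\delta_{hv}|$ at the two endpoints of $\mathcal J$ shows that the first term suffices. This proves the claim.

Integrating (22) and letting $\epsilon\to0$ gives

$$\liminf_{h\to0}\frac{\Omega}{\ln\Omega}\Big(\frac{\gamma^2}{\gamma_0^2}-1\Big)\ge\frac{2\mu|\mathcal J|}{\pi^2},$$

which is the lower bound in (10). ■

### C. Proof of Theorem 1: Upper Bounds

Fix $\epsilon>0$. We call

$$p(y,\zeta)=W(\mathrm iy)\zeta+\sum_{j=2}^Jp_j(y)\zeta^j,\qquad y\in\mathbb R,\ |\zeta|\le1,$$

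a *profile* if it has the following properties.

- $W\in\mathscr A$, $W(0)=1$ and $W=O(|s|^{-k-1})$.
- Each $p_j$ is Lipschitz with compact support, $p_j(0)=0$ and $p_j(-y)=\overline{p_j(y)}$.
- For $y\ne0$, every value $p(y,\zeta)$ satisfies (14).
- For small $|y|$, we have $|p|\le(1-y^2)|1+qp|$ for all $v\in\mathcal J$ and $|\zeta|\le1$.

Apply compactness and the Schwarz lemma to $p/(1+qp)$. For each $y_1$ there is then a $\nu>0$ such that, for $|y|\le y_1$,

$$|1+qp|\ge\nu\quad(v\in\mathcal I),\qquad|p|\le(1-\nu y^2)\,|\zeta|\,|1+qp|\quad(v\in\mathcal J). \tag{23}$$

Steps 1 and 2 construct a profile independent of $h$, together with a number $\lambda>0$ such that $\lambda/\Omega\to0$. We write

$$\omega=\Omega y,\qquad\varrho(s)=1+\frac{\lambda s}{1+s},\qquad \mathsf m=y^2+\frac\lambda\Omega,$$

and verify in each case that, uniformly for bounded $y$,

$$Z_0(\mathrm i\omega)\big(1-W(\mathrm iy)\varrho(\mathrm iy)\big)=o(\mathsf m). \tag{24}$$

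Note that $\lambda|y|/\Omega\le\sqrt{\lambda/\Omega}\,\mathsf m=o(\mathsf m)$.

*Step 1: a profile for case (i).* By (16), the even continuous function $f_0=(k+2)\ln(1+y^2)-\ln c$ is positive for $y\ne0$. Choose an even $f\in C_c^\infty(\mathbb R\setminus\{0\})$ with $f<f_0$ for $y\neq0$ and $\frac1\pi\int(f_0-f)y^{-2}\,\mathsf dy<\epsilon$. Put

$$W(s)=(1+s)^{-2k-4}\exp\Big(\frac1\pi\int_{\mathbb R}\frac{f(y)}{s-\mathrm iy}\,\mathsf dy\Big),\qquad\lambda=-W'(0)=2k+4-\frac1\pi\int_{\mathbb R}\frac f{y^2}\,\mathsf dy.$$

Then $\Lambda<\lambda<\Lambda+\epsilon$, and $c|W(\mathrm iy)|=\mathsf e^{f-f_0}<1$ for $y\ne0$. Moreover $1-W\varrho=O(y^2)$. By (5), the left side of (24) is therefore $O(|y|/\Omega)$, which proves (24).

Let $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ be even, with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}f$. For $y\ne0$ and $|\zeta|\le1$, the value

$$(1-\chi)W\zeta+\chi\,\varphi_y(cW\zeta)$$

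lies in $\mathcal D(y)$. This is clear on $\operatorname{supp}f$. Elsewhere its modulus is at most $c|W|\le(1+y^2)^{-k/2-2}$, and (16) applies.

The Taylor series in $\zeta$ begins with $W\zeta$ and converges uniformly. Its other coefficients are continuous and supported in $\operatorname{supp}\chi$. Truncate the series and approximate these coefficients by $p_j\in C_c^\infty(\mathbb R\setminus\{0\})$ with the same symmetry. By compactness, (14) is preserved. Near $y=0$ we have $|p|\le(1+y^2)^{-3}$, and $|q|\le y^2$ for $v\in\mathcal J$. So $p$ is a profile.

*Step 2: a profile for case (ii).* A Fejér mean of $\mathfrak h(\sin\theta)+2\epsilon$ yields a complex polynomial $P$ with

$$P(0)=c_0:=|\mathcal J|/\pi+2\epsilon,\qquad\operatorname{Re}P(\zeta)\ge\mathfrak h(\operatorname{Im}\zeta)+\epsilon$$

on the unit circle. The inequality extends to the disk because its right side is subharmonic. Put

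$$W(s)=(1+L s)^{-2}\exp\Big(-\frac{2c_0}\pi s\ln(1+1/s)\Big),\qquad\lambda=\frac{2c_0}\pi\ln\Omega,$$

with $L>0$ to be chosen. For $y>0$,

$$|W(\mathrm iy)|=\frac{\exp\big(-\frac{2c_0}\pi y\arctan\frac1y\big)}{1+L^2y^2}\le1-c_0y+O(y^2).$$

For $y\ge0$, set $\zeta_1=W(\mathrm iy)\zeta$ and

$$p=\zeta_1\big[1-\chi(y)\,y\,(P(\zeta_1)-c_0)\big],$$

where $\chi$ is a smooth cutoff equal to $1$ on $[0,y_0]$ and $0$ beyond $2y_0$. Extend the coefficients to $y<0$ by conjugation. They are Lipschitz, since $W'(\mathrm iy)=O(|\ln y|)$ near $0$.

For $0<y\le y_0$, with constants independent of $L$,

$$|p|\le1-y\operatorname{Re}P(\zeta_1)+O(y^2),\qquad|1+qp|\ge1-yv\operatorname{Im}\zeta_1-O(y^2).$$

Choose $y_0$ so small that, in this range, $|qp|<1$ for $v\in\mathcal I$ and $|p|\le(1-\epsilon y/2)|1+qp|$ for $v\in\mathcal J$. Then choose $L$ so large that $|p|<1/(1+2\gamma_0/\rho)$ for $y\ge y_0$. As $|q|\le2\gamma_0/\rho$, this makes $p$ a profile.

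For bounded $y$, the identity $\ln(1/|y|)=\ln\Omega-\ln|\omega|$ gives

$$W=1-\mathrm i\lambda y+O\big(|y|(1+|\ln|\omega||)\big),\qquad\varrho=1+\mathrm i\lambda y+O(\lambda y^2).$$

Also $(W-1)(\varrho-1)=O\big(\lambda y^2(1+|\ln|y||)\big)$. Multiplying by $Z_0=O((1+\omega^2)^{-1})$ shows that the left side of (24) is $O(1/\Omega)$. This is $o(\mathsf m)$ because $\lambda\to\infty$.

*Step 3: a perturbed nominal problem.* Let $F(s)=\varrho(s/\Omega)Z_0(s)$. Then

$$\mathsf H_F=\mathsf H+\frac\lambda\Omega\,\mathsf S_\Omega\mathsf H'.$$

Here $\mathsf H'w=(\mathsf Hw)'$ is a bounded operator by (5). The operator $\mathsf S_\Omega$ is causal convolution with $\Omega\mathsf e^{-\Omega t}$ on $\mathscr L^2(-\infty,r)$, a contraction that tends strongly to the identity.

Take unit vectors that maximize the quadratic form of $\mathsf H_F^*\mathsf H_F+\Pi$ to within $o(\lambda/\Omega)$. They form a maximizing sequence for $\mathsf L$. By Lemma 1, every subsequence has a further subsequence converging in norm to a unit eigenfunction $w$. For this limit, $2\langle\mathsf Hw,\mathsf H'w\rangle=\xi(r)^2\le\gamma_0^2\mu$. Hence

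$$\|\mathsf H_F^*\mathsf H_F+\Pi\|\le\gamma_0^2\big(1+(\mu+o(1))\lambda/\Omega\big).$$

By (13), there are $E\in\mathsf e^{-sr}\mathscr A$ and $\gamma_1$ such that $V=F+E$ satisfies

$$|V|^2+\varpi\le\gamma_1^2=\gamma_0^2\big(1+(\mu+o(1))\lambda/\Omega\big). \tag{25}$$

The functions $F$ and $E$ are bounded uniformly in $\Omega$.

*Step 4: the closed loop.* Fix an even $\phi\in C_c^\infty(-r,r)$ with $\phi(0)=1$. Multiply the inverse Fourier transform of $p_j(\cdot/\Omega)$ by $\phi$, and let $p_j^\Omega(s)$ be the two-sided Laplace transform of the product. Then $\mathsf e^{-sr}p_j^\Omega$ belongs to $\mathscr A$ and decays faster than any power. Moreover,

$$p_j^\Omega(\mathrm i\omega)=\frac1{2\pi}\int_{\mathbb R}\hat\phi(\mathrm i\theta)\,p_j(y-\theta/\Omega)\,\mathsf d\theta.$$

Thus $p_j^\Omega-p_j$ is $O(\Omega^{-2})$ in case (i), where $p_j$ is smooth, and $O(\Omega^{-1})$ in case (ii). Also $p_j^\Omega=O((1+|y|)^{-k-1})$ uniformly in $\Omega\ge1$. Define

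$$Z=Z_0+W(s/\Omega)E+\sum_{j=2}^J\gamma_1^{1-j}p_j^\Omega E^j. \tag{26}$$

Every $E^j$ with $j\ge2$ contains the factor $\mathsf e^{-2sr}$. So $Z=Z_0+\mathsf e^{-sr}R$ with $R\in\mathscr A$ and $R=O(|s|^{-k-1})$. Define $\Theta$, $\delta_\eta$ and $\Gamma_\eta$ by (6), (18) and (4).

*Step 5: the frequency response.* Let $\eta=hv$. For $|y|\ge1$ and large $\Omega$, we have $|\widetilde q|\le2|y|^k$ and $Z-Z_0=O(|y|^{-k-1})$ uniformly. By (18), we can fix $y_1$ so that $|\delta_\eta|\ge1/2$ and $\Gamma_\eta\le\gamma_0$ for all $|y|\ge y_1$, $v\in\mathcal I$ and large $\Omega$.

Now let $|y|\le y_1$ and $p=p(y,V/\gamma_1)$. By (26),

$$Z-\gamma_1p=Z_0(1-W\varrho)+\sum_j\gamma_1^{1-j}\big[(p_j^\Omega-p_j)E^j+p_j(E^j-V^j)\big]=o(\mathsf m). \tag{27}$$

The first two terms are covered by (24) and Step 4. The last is $O(|p_jF|)$, which by (5) is $O(|y|/\Omega)$ in case (i) and $O(1/\Omega)$ in case (ii).

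By (21),

$$\delta_\eta=1+\widetilde qZ/\gamma_0-(1-\mathsf e^{-\mathrm i\omega\eta})(1-\rho^2/|g|^2).$$

Use $1/g=(\mathrm i\omega)^\ell/\kappa+O((1+|\omega|)^{\ell-1})$ and $h=O(\Omega^{-k})$. Both $\widetilde q-q$ and the last term are then $O(|y|/\Omega)$ if $\rho=0$, and $O(1/\Omega)$ if $\rho>0$. Also $(\gamma_1/\gamma_0-1)q=O(\lambda|y|/\Omega)$. Consequently,

$$\delta_\eta=1+qp+o(1)\quad(v\in\mathcal I),\qquad\delta_\eta=1+qp+o(\mathsf m)\quad(v\in\mathcal J). \tag{28}$$

When $\rho>0$ and $\mathcal J=\{0\}$, the second relation is simply $\delta_0=1$.

By (23) and (28), $\delta_\eta\ne0$ for $v\in\mathcal I$. For $v\in\mathcal J$, the product $\varpi|q|$ vanishes in case (i) and is $O(1/\Omega)$ in case (ii). Combining (23), (25), (27), (28) and Assumption 2 gives

$$\Gamma_\eta^2\le(1-\nu y^2)(\gamma_1^2-\varpi)+\varpi+o(\mathsf m)\le\gamma_1^2+o(\lambda/\Omega). \tag{29}$$

*Step 6: the controller.* Put

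$$Y=\frac{1-\Theta}M=a_K\Big(\hat\psi+\frac{\mathsf e^{-sr}R}b\Big),\qquad X=-\mathsf e^{sr}\Theta\,\frac{B^\top(sI-A-BK)}{B^\top B}.$$

Since $\mathsf e^{sr}\Theta=O(|s|^{-2})$, these have entries in $\mathscr A$, with $Y(\infty)=1$ and $X(\infty)=0$. They give $\Delta_\eta=\delta_\eta$, and hence realize the $\Theta$ constructed above.

The function $\delta_\eta\in\mathscr A$ is norm-continuous in $\eta$ and equals $1$ at $\eta=0$. By Step 5, it has no zero on the extended imaginary axis for $\eta\in h\mathcal I$. By the argument principle it is invertible for all these $\eta$, so the controller is admissible. Lemma 2, (25) and (29) now yield

$$\gamma_{\rm LDSF}(h)^2\le\gamma_0^2\big(1+(\mu+o(1))\lambda/\Omega\big).$$

Inserting the values of $\lambda$ and letting $\epsilon\to0$ proves the upper bounds in (9) and (10). ■
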